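\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\WF}{\widetilde W_1}
\DeclareMathOperator{\diam}{diam}

\title{A Simpler Analysis of Flowtree for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Flowtree algorithm of Backurs, Dong, Indyk, Razenshteyn and Wagner estimates the Wasserstein-$1$ distance by solving the transport problem on a random quadtree and pricing the solution in the ground metric. For distributions with at most $s$ atoms in $\ell_1$, its nearest neighbor guarantee is a product of two logarithms. A much longer analysis by Chen, Jayaram, Levi and Waingarten gives $\widetilde O(\log s)$ for a variant of the tree.

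We prove the original guarantee in a few paragraphs. We then give an independent argument, about a page long, which shows that the factor is $O(\log s)$, in expectation and for arbitrary masses. It uses no tail bounds and does not count scales. It orders the points at random and counts how often the first point of a growing box changes.
\end{abstract}

\section{Introduction}

Let $X\subset\R^d$ be finite, and write $\norm{\cdot}$ for the $\ell_1$ norm. A \emph{flow} between distributions $\mu,\nu$ on $X$ is a distribution $g$ on $X\times X$ with marginals $\mu$ and $\nu$. The Wasserstein-$1$ distance is the cost of the cheapest flow,
\[
  W_1(\mu,\nu)=\min_g\sum_{x,y\in X}g(x,y)\norm{x-y}.
\]
In nearest neighbor search, we store distributions $\mu_1,\ldots,\mu_n$ and must report one that is close to a query $\nu$. All of them have at most $s$ atoms, where $s\ge2$.

Backurs et al.~\cite{BDI} proposed Flowtree for this task. Their main theorem says that its approximation factor does not depend on $n$. The factor is $O(\log s\cdot\log(d\Phi))$ in general, where $\Phi$ bounds the coordinates, and $O(\log^2s)$ when the masses are fractions with small denominators. This paper simplifies the analysis of the algorithm.

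\subsection{Prior work}\label{sec:prior}

Random trees were applied to $W_1$ by Charikar~\cite{Cha} and by Indyk and Thaper~\cite{IT}. The first bound of~\cite{BDI} follows Andoni, Indyk and Krauthgamer~\cite{AIK}. A union bound limits the contraction of distances to $O(\log s)$, and each level of the tree adds a constant to their expected expansion. The second bound also draws on~\cite{BI}. It repeats both estimates for the snowflake metric $\norm{x-y}^{1-1/\log s}$, and returns to the original metric through integrality and concavity. The same method was recently adapted to kd-trees~\cite{TOKN}.

The closest work is that of Chen et al.~\cite{CJLW}. They consider equal-size multisets in the Hamming cube, and a tree that samples fresh coordinates at each node. A footnote in their Section~1.2.2 sketches a shorter route to $O(\log^2s)$: with high probability, no pair is separated more than $O(\log s)$ levels too early. Their main analysis gives $\widetilde O(\log s)$ and takes about nine pages (Sections~3.1 and~4). It lets the edge weights depend on the two inputs, and charges a tree path to the distances between its endpoints and the cells along it. It then bounds the number of levels at which these distances are large, by comparing the sizes of balls. Jayaram, Waingarten and Zhang~\cite{JWZ} develop this embedding further, with a random representative in each node.

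\subsection{Our results}

\paragraph{The original bounds.}
We derive both bounds of~\cite{BDI} (Theorem~\ref{thm:old}) from one quantity, the mass that the flow sends across the grid of a given scale. The proof needs no snowflake and no estimate of the expansion of a tree metric. It is the shortest complete proof of these bounds that we know. Its gain over the sketch in~\cite{CJLW} is modest, however: it keeps the contraction estimate of~\cite{AIK}, and the idea of discarding coarse levels comes from that sketch.

\paragraph{A single logarithm.}
Our main contribution is a different proof, which gives $O(\log s)$ for arbitrary masses (Theorem~\ref{thm:new}). This implies both original bounds at once, and removes the $\log\log s$ factors from the bound of~\cite{CJLW}. To our knowledge the result is new. The proof is longer than our first one, but far shorter than the known proof of $\widetilde O(\log s)$. It works directly on the randomly shifted quadtree, and has no bad events, bad levels or parameters to tune. Neither of our proofs invokes an external result.

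\paragraph{Technique.}
We take from~\cite{CJLW} the use of input-dependent weights and the way of charging paths. We take from~\cite{CKR,FRT} the use of a random order and its harmonic sum; see~\cite{GJK} for a recent version with geometric buckets. In those works the order defines the partition, whereas here the partition is given and the order exists only in the analysis.

The new step is to choose the center of a cell \emph{one coordinate at a time}. Grow the cell into its parent by doubling its sides in turn. Just before side $j$ is doubled, read coordinate $j$ of the center from the first point in the box. The expected error in that coordinate, relative to the side length, is at most four times the probability that the doubling changes the first point. Over all coordinates and scales together, the first point changes only $O(\log s)$ times in expectation.

\section{Preliminaries: Quadtree}\label{sec:quadtree}

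\paragraph{The random tree.}
Normalize $X$ so that its minimum distance is $1$ and $X\subset[0,\Phi]^d$. We take $\Phi\ge\max\{2,\diam X\}$. Replacing a coordinate bound $\Phi$ by $2d\Phi$ ensures this and preserves the height $O(\log(d\Phi))$. Section~\ref{sec:model} shows that some such convention is necessary.

A \emph{scale} is a number $r\in\{\Phi,\Phi/2,\Phi/4,\ldots\}$. Draw $\sigma$ uniformly from $[0,2\Phi)^d$. The \emph{$r$-grid} consists of the \emph{$r$-cells} $\sigma+r(k+[0,1)^d)$, for $k\in\mathbb Z^d$. It separates $x$ from $y$ in coordinate $i$ with probability $\min\{1,|x_i-y_i|/r\}$, independently over $i$. Hence
\begin{equation}\label{eq:sep}
  1-e^{-\norm{x-y}/r}\;\le\;\Pr[\text{the $r$-grid separates $x$ and $y$}]\;\le\;\norm{x-y}/r .
\end{equation}
We define the $2\Phi$-grid in the same way, for use in the analysis only.

The quadtree has root $X$. Below the root are the $\Phi$-cells that meet $X$, then the $(\Phi/2)$-cells that meet $X$, and so on. We stop at a scale $r_0\le1/(2d)$, so that even a $2r_0$-cell holds at most one point of $X$. This is the tree of~\cite{BDI}, except that a path may hang below each of their leaves.

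\paragraph{Flows on the tree.}
For a flow $g$ and a cell $Q$, let $\partial g(Q)$ be the mass of the pairs with exactly one point in $Q$. Every flow satisfies
\begin{equation}\label{eq:cut}
  \partial g(Q)\ge|\mu(Q)-\nu(Q)| .
\end{equation}
Call $g$ a \emph{tree flow} if equality holds for every cell. Matching as much mass as possible at each node, from the leaves upward, produces a tree flow, because the mass left unmatched in a cell comes from only one of $\mu,\nu$.

If the edge above $Q$ has weight $w(Q)$, then the cost of $g$ in the tree metric is $\sum_Qw(Q)\,\partial g(Q)$. For positive weights, the optimal flows are therefore exactly the tree flows, and the added paths have no effect. We also recover the standard fact that \emph{a tree flow is optimal for all nonnegative weights simultaneously}.

\section{Flowtree}

Flowtree computes a tree flow $f$ between $\mu$ and $\nu$ and outputs
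\[
  \WF(\mu,\nu)=\sum_{x,y}f(x,y)\norm{x-y}.
\]
Our bounds hold however $f$ is chosen among the tree flows. On a query $\nu$, the algorithm reports the stored distribution $\mu'$ with the smallest estimate. If $\mu^*$ is a true nearest neighbor, then
\begin{equation}\label{eq:nn}
  W_1(\mu',\nu)\le\WF(\mu',\nu)\le\WF(\mu^*,\nu).
\end{equation}
Thus, as observed in~\cite{BDI}, only the estimate for the single pair $\mu^*,\nu$ needs an upper bound.

\subsection{Worst-case bounds}

We first state the guarantee of Backurs et al. The proofs of both theorems below are in Appendix~\ref{app:proofs}.

\begin{theorem}[{Flowtree upper bounds; \cite[Theorems 3.4 and 3.5]{BDI}}]\label{thm:old}
With probability at least $0.99$, Flowtree reports $\mu'$ with $W_1(\mu',\nu)\le C\cdot W_1(\mu^*,\nu)$, where
\begin{enumerate}
\item[(i)] $C=O(\log s\cdot\log(d\Phi))$ for arbitrary masses;
\item[(ii)] $C=O(\log^2s)$ if the masses of each distribution are multiples of $1/s'$ for some integer $s'\le s$, which may depend on the distribution.
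\end{enumerate}
\end{theorem}

The second logarithm is unnecessary in both cases.

\begin{theorem}[Flowtree upper bound in expectation]\label{thm:new}
For all distributions $\mu,\nu$ on $X$ with at most $s$ atoms each,
\[
  \E\,\WF(\mu,\nu)\le84\,(1+\ln(2s))\cdot W_1(\mu,\nu).
\]
Consequently, Theorem~\ref{thm:old} holds with $C=O(\log s)$ for arbitrary masses.
\end{theorem}

\subsection{Remarks on the model}\label{sec:model}

We have made explicit two conventions on which the proofs in~\cite{BDI} rely. Theorem~\ref{thm:old} fails if either is dropped. In both examples below, $s=n=2$, $\mu_2$ is the point mass at $0$, and $\mathbf 1$ is the all-ones vector.

\paragraph{The top scale.}
The contraction estimate in~\cite{BDI} uses a level of side about $\norm{x-y}/\log s$, so this level must exist. Suppose instead that $X\subset\{0,1\}^d$ and $\Phi=1$. The first grid then separates all points. Let $\nu$ be uniform on $\{0,\mathbf 1\}$ and let $\mu_1$ be uniform on $\{e_1,\mathbf 1-e_1\}$, with $d\ge3$. Their distance is $1$, but one of the tree flows costs $d-1$. So Flowtree may report $\mu_2$, which is at distance $d/2$. For an arbitrary coordinate bound $\Phi$, our proof of Theorem~\ref{thm:new} gives the factor $O(\log s+\diam X/\Phi)$, since only the term for the root changes.

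\paragraph{The ground metric.}
The introduction of~\cite{BDI} speaks of Euclidean distance, but its worst-case proofs are for $\ell_1$. To see that the difference matters, let $u=\mathbf 1/\sqrt d$ and $v=d^{1/4}e_1$. Let $\nu$ be uniform on $\{0,u+v\}$ and let $\mu_1$ be uniform on $\{u,v\}$, so their Euclidean transport distance is $1$. By~\eqref{eq:sep}, with probability $1-o(1)$ as $d\to\infty$, a grid of scale $\Theta(d^{3/8})$ splits the points into $\{0,v\}$ and $\{u,u+v\}$. The tree flow then costs $d^{1/4}$, and Flowtree reports $\mu_2$, which is at distance about $d^{1/4}/2$.

The usual remedy applies. There is a linear map $M:\R^d\to\R^{O(d)}$ with $\norm{z}_2\le\norm{Mz}_1\le2\norm{z}_2$ for all $z$~\cite{FLM}. If the tree is built on $M(X)$, then Theorem~\ref{thm:new} holds for Euclidean costs with the constant doubled.

\appendix

\section{Proofs}\label{app:proofs}

Throughout, $f$ is a tree flow between $\mu$ and $\nu$, and $g$ is a fixed flow of cost $W=W_1(\mu,\nu)$. The two subsections are independent, and either one establishes Theorem~\ref{thm:old}.

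\subsection{The Original Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:old}]
By~\eqref{eq:nn}, it suffices to bound $\WF(\mu,\nu)$ for $\mu=\mu^*$. If $W=0$ then $f$ moves no mass, so assume $W>0$. Let $f_r$ be the mass that $f$ sends across the $r$-grid. By~\eqref{eq:cut}, $g$ sends at least as much. Therefore $\E[rf_r]\le W$ by~\eqref{eq:sep}, and $f_r\le\min\{1,W\}$ because distinct points are at distance at least $1$.

Put $L=\ln(300s^2)$. For distinct atoms $x$ of $\mu$ and $y$ of $\nu$, take a scale $r$ with $Lr\le\norm{x-y}\le2Lr$. By~\eqref{eq:sep}, this grid fails to separate them with probability at most $e^{-L}$. There are at most $s^2$ pairs, so except with probability $1/300$,
\[
  \WF(\mu,\nu)\le2L\sum_r rf_r .
\]
The scales $r\le\max\{1,W\}$ contribute at most $2W$ to the sum. By Markov's inequality, any fixed set of $k$ scales contributes at most $300kW$, except with probability $1/300$. Only $O(\log\Phi)$ scales exceed $1$, which proves~(i).

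In case~(ii), $f_r=\sum_Q(\mu(Q)-\nu(Q))^+$, summed over the $r$-cells, is either $0$ or at least $1/s^2$. Hence $\Pr[f_r\ne0]\le s^2W/r$. Since $f_r$ is nonincreasing in $r$, it vanishes for all $r>300s^2W$, except with probability $1/300$. Only $O(\log s)$ scales lie between $W$ and $300s^2W$, which proves~(ii).
\end{proof}

\subsection{A Single Logarithm}

Let $S$ be the union of the two supports, and let $H=\sum_{k\le|S|}1/k\le1+\ln(2s)$. Order $S$ uniformly at random, independently of $\sigma$. The \emph{leader} of a box that meets $S$ is the first point of $S$ in it.

\begin{lemma}\label{lem:records}
An increasing chain of boxes, chosen independently of the order, has at most $H$ distinct leaders in expectation. The same bound holds for the number of changes of leader.
\end{lemma}

\begin{proof}
Fix the boxes, and list the points as they enter the chain, breaking ties in a fixed way. The $k$th point can lead only if it precedes the $k-1$ points listed before it, which has probability $1/k$. Each change brings a leader not seen before.
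\end{proof}

Let $Q$ be an $r$-cell that meets $S$. Extend its sides one at a time to those of the $2r$-cell containing it. This gives boxes $Q=Q_0\subset Q_1\subset\cdots\subset Q_d$, where step $j$ doubles side $j$. Define the \emph{center} $c(Q)\in\R^d$ by
\[
  c(Q)_j=\text{the $j$th coordinate of the leader of }Q_{j-1}.
\]
Now fix $x\in S$. When $Q$ is the $r$-cell of $x$, write $B_{r,j}$ for $Q_j$ and $c_r=(c_{r,1},\ldots,c_{r,d})$ for $c(Q)$. Sums over $r$ below range over the scales from $r_0$ to $\Phi$.

\begin{lemma}\label{lem:one}
Fix the order and all coordinates of $\sigma$ except $\sigma_j$. Over the choice of $\sigma_j$,
\[
  \frac1r\,\E|c_{r,j}-x_j|\le4\Pr[\text{$B_{r,j-1}$ and $B_{r,j}$ have different leaders}].
\]
\end{lemma}

\begin{proof}
Enlarge side $j$ of $B_{r,j-1}$ to $[x_j-r,x_j+r]$. The resulting box does not depend on $\sigma_j$. Let $p$ be its leader, and let $\delta=|p_j-x_j|\le r$. Then $p$ lies outside $B_{r,j-1}$ with probability $\delta/r$, and outside $B_{r,j}$ with probability $\delta/(2r)$.

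If $p\in B_{r,j-1}$, then $p$ leads that box and $|c_{r,j}-x_j|=\delta$. Otherwise $|c_{r,j}-x_j|\le r$. So $\E|c_{r,j}-x_j|\le2\delta$. With probability $\delta/(2r)$ we have $p\in B_{r,j}\setminus B_{r,j-1}$. In that case the leader changes, because $p$ precedes every point of $S\cap B_{r,j-1}$.
\end{proof}

Together, the two lemmas give $\sum_r\E\norm{c_r-x}/r\le4H$. We need this estimate with each term conditioned on a cut between $x$ and another point.

\begin{lemma}\label{lem:cond}
Let $y\in S$ with $y_i\ne x_i$, and let $A_r$ be the event that the $(r/2)$-grid separates $x$ from $y$ in coordinate $i$. Then
\[
  \sum_r\frac1r\,\E\big[\norm{c_r-x}\;\big|\;A_r\big]\le10H .
\]
\end{lemma}

\begin{proof}
By symmetry assume $x_i<y_i$. Conditioning on $A_r$ affects only $\sigma_i$. Given $A_r$, side $i$ of the $(r/2)$-cell of $x$ is distributed as
\[
  J_r=[a_r-r/2,\,a_r),\qquad a_r=x_i+\theta\min\{r/2,\;y_i-x_i\},
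\]
with $\theta$ uniform in $(0,1]$. Side $i$ of the $r$-cell and of the $2r$-cell arise by doubling $J_r$ once and twice, to the left or right according to two independent fair coins.

Evaluate all terms of the sum using the same $\theta$, the same two coins, the same shifts $\sigma_k$ for $k\ne i$, and the same order. As $r$ grows, $a_r$ does not decrease and $a_r-r/2$ does not increase, so $J_r\subset J_{2r}$. Doubling in a fixed direction preserves inclusion, and the other sides come from nested grids. Hence each of the two families
\[
  (B_{r,j}:0\le j<i)\qquad\text{and}\qquad(B_{r,j}:i\le j\le d),
\]
listed by $r$ and then by $j$, is an increasing chain independent of the order.

For $j\ne i$, the boxes $B_{r,j-1}$ and $B_{r,j}$ are consecutive in one of these chains. By Lemmas~\ref{lem:one} and~\ref{lem:records}, these coordinates contribute at most $4\cdot2H$ in total.

Coordinate $i$ of $c_r$ is read from the leader of $B_{r,i-1}$, which belongs to the first chain. If a point $z$ first leads such a box at scale $\rho$, then $|z_i-x_i|\le\rho$, so $z$ contributes at most $\sum_{r\ge\rho}\rho/r\le2$. By Lemma~\ref{lem:records}, coordinate $i$ contributes at most $2H$.
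\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
Keep only the nodes that meet $S$, and take any point of $S$ as the center of the root. The center of a leaf is its own point, by the choice of $r_0$. Weight each edge by the distance between the centers of its ends, and let $t$ be the resulting tree distance. The triangle inequality gives $\norm{x-y}\le t(x,y)$ on $S$. Since $f$ is optimal for these weights,
\[
  \WF(\mu,\nu)\le\sum_{x,y}f(x,y)\,t(x,y)\le\sum_{x,y}g(x,y)\,t(x,y).
\]
It remains to show that $\E\,t(x,y)\le84H\norm{x-y}$ for distinct $x,y\in S$.

Consider the path from $x$ up to its lowest common ancestor with $y$. By the triangle inequality through $x$, its length is at most $2\sum_Q\norm{c(Q)-x}$, where $Q$ ranges over its non-leaf nodes. The $r$-cell of $x$ is such a node only if the $(r/2)$-grid separates $x$ from $y$ in some coordinate $i$. For a given $i$, this has probability at most $2|x_i-y_i|/r$. By Lemma~\ref{lem:cond}, the cells therefore contribute at most $20H\norm{x-y}$ to the expected sum. The root lies on the path with probability at most $\norm{x-y}/\Phi$, and then contributes at most $\diam X\le\Phi$. Adding the path from $y$ gives
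\[
  \E\,t(x,y)\le4(20H+1)\norm{x-y}\le84H\norm{x-y}.
\]
Finally, Markov's inequality and~\eqref{eq:nn} give the nearest neighbor guarantee with $C=8400(1+\ln(2s))$.
\end{proof}

\end{document}
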